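# Trust-region algorithms with recursive pattern moves for a system of nonlinear equations: a sublinear global phase at fixed condition number

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be continuously differentiable with Jacobian $J$ and a bounded initial level set. Suppose that $\|J\|\le M_1$ and $\|J^TF\|\ge M_0\|F\|$ on this set, and put $\kappa=M_1/M_0$. The best dimension-free bounds known to us for reaching the region of fast local convergence are linear in a measure $K$ of nonlinearity. When $J$ is $\Lambda$-Lipschitz, $K$ is of order $\Lambda\|F(x_0)\|/M_0^2$. We show that linear dependence is not optimal for any fixed $\kappa$. If also $\|J^{-1}\|\le1/M_0$ on the level set, an algorithm that uses no problem constants reaches this region within $80K^{1-1/(60\kappa^2)}$ iterations. Without nonsingularity, a second algorithm, which is given the constants and solves its subproblems exactly, needs $o(K)$ iterations. Both algorithms converge to a solution, and they do so Q-quadratically if the linearization error is quadratic near it.

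**Keywords** Nonlinear equations · Trust-region · Adaptive radius · Pattern move · Worst-case complexity

**Mathematics Subject Classification** 65H10 · 90C30 · 65Y20

## 1 Introduction

We are concerned with the system

$$F(x)=0,\qquad x\in\mathbf R^n, \tag{1}$$

where $F:\mathbf R^n\to\mathbf R^n$ is continuously differentiable with Jacobian $J$. All norms are Euclidean. For a starting point $x_0$ that is not a solution, write

$$\varphi(x):=\|F(x)\|,\qquad R_0:=\varphi(x_0),\qquad L(x_0):=\{x\mid\varphi(x)\le R_0\}.$$

A trust-region method obtains its trial step at $x$ from

$$\min\ \|F(x)+J(x)d\|\quad\text{s.t.}\quad\|d\|\le\Delta. \tag{2}$$

Zhang and Wang (2003) and Fan and Pan (2010) tied the radius $\Delta$ to the current residual. Amini et al. (2016) tied it to the largest of several recent residuals and added the nonmonotone line search of Grippo et al. (1986). They assume that $L(x_0)$ is bounded and that, on a convex set containing it,

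$$\|J(x)\|\le M_1,\qquad \|J(x)^TF(x)\|\ge M_0\|F(x)\|. \tag{3}$$

Their Theorem 1 states that $\|F(x_k)\|\to0$, with no rate. Their Theorem 2 states Q-quadratic convergence when the iterates converge and the linearization error is quadratic near the limit. Neither says how long the global phase, which precedes fast convergence, can last.

To measure this phase, choose $\delta>0$ such that

$$\|F(x+d)-F(x)-J(x)d\|\le\tfrac14M_0\|d\|\qquad\text{for }x\in L(x_0),\ \|d\|\le\delta. \tag{4}$$

Such a $\delta$ exists because $J$ is uniformly continuous near the compact set $L(x_0)$. Put

$$\kappa:=M_1/M_0\ge1,\qquad \rho:=M_0\delta,\qquad K:=\max\{1,R_0/\rho\}.$$

By the *global phase* we mean the iterations needed to reach $\varphi\le\rho$. If $J$ is $\Lambda$-Lipschitz, one may take $\delta=M_0/(2\Lambda)$, and then $R_0/\rho=2\Lambda R_0/M_0^2$.

For a Lipschitz Jacobian of uniformly full row rank, the modified Gauss–Newton method of Nesterov (2007) and the damped Newton methods of Polyak and Tremba (2020) have a global phase of length $O(K)$. Yudin and Gasnikov (2026) study lower bounds and matching Gauss–Newton methods, and their count under conditions of this type is again linear in $K$. The better bounds known to us have one of two limitations.

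- They need additional structure, such as strong monotonicity (Grapiglia and Chorobura 2021), or $F$ being a uniformly nondegenerate gradient on the whole space (Su et al. 2026).
- They depend on the dimension. For example, a grid search halves the residual with $O(\kappa)^n$ evaluations.

We prove that the first inequality in (3) is enough to get below the linear bound, with neither limitation. When $J$ is uniformly nonsingular on $L(x_0)$, the global phase can be completed in

$$80\,K^{1-1/(60\kappa^2)}$$

iterations, without knowing $M_0$, $M_1$ or $\delta$ (Theorem 1). Under (3) alone, which allows singular Jacobians and nonisolated solutions, it can be completed in

$$40\,K\,2^{-\frac1{27}(\kappa^{-2}\log_2K)^{1/3}}$$

iterations when these constants are known (Theorem 2). An iteration uses at most one Jacobian, one linear system or subproblem (2), and two values of $F$. Convergence of the iterates is proved rather than assumed, and the quadratic rate is retained (Theorem 3). These results concern new algorithms, not the algorithm of Amini et al. (2016) itself.

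Two ingredients are classical. Repeating the last displacement is the pattern move of Hooke and Jeeves (1961), and the secant predictor of continuation methods (Allgower and Georg 1990). The principle that a Lipschitz curve in Euclidean space cannot bend at all scales underlies the work of Jones (1990) and Bates et al. (1999). Our contribution is to apply pattern moves recursively and to turn this principle into iteration bounds.

Section 2 describes the algorithms and Sect. 3 analyses them. Section 4 treats condition numbers close to one, and Sect. 5 concludes.

## 2 Motivation and algorithmic structure

Suppose that a run of short steps from $x$ to $x'$ has done half of a required job. One evaluation at $2x'-x$ shows whether repeating this displacement does most of the other half. If it does, a fixed fraction of the work is saved. If it does not, the bound on $J$ forces the true second displacement to differ from the first. By the parallelogram law, the two halves are then longer in mean square than half of the total displacement. The second inequality in (3) limits their length, so this cannot happen at every scale.

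The first algorithm moves $F(x)$ towards a target $y$.

**Algorithm 1** Set $x_{k+1}:=\mathrm{Reduce}(x_k,0)$ for $k=0,1,\dots$, where $\mathrm{Reduce}(x,y)$ is the following procedure and $R:=\|F(x)-y\|$.

1. Compute $d:=-J(x)^{-1}(F(x)-y)$. If $\|F(x+d)-y\|\le R/4$, return $x+d$.
2. Set $\bar y:=(F(x)+y)/2$ and $x':=\mathrm{Reduce}(x,\bar y)$.
3. Set $\hat x:=2x'-x$. If $\|F(\hat x)-y\|\le R/4$, return $\mathrm{Reduce}(\hat x,y)$. Otherwise return $\mathrm{Reduce}(x',y)$.

Each call of Reduce counts as one iteration. Successive rejections at $x_k$ produce the solutions of (2) with the constraint replaced by $\|J(x_k)d\|\le2^{-j}\varphi(x_k)$. Thus Steps 1 and 2 form a trust-region scheme whose radius is measured in the residual space, and Step 3 is the pattern move.

When $J$ may be singular, intermediate targets need not be attainable, so we prescribe levels of $\varphi$ instead. Let $T(x):=x+d$, where $d$ is any exact solution of (2) with the adaptive radius

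$$\Delta:=\min\{\delta,\varphi(x)/M_0\}. \tag{5}$$

Put $S:=\lfloor\frac1{27}(\kappa^{-2}\log_2K)^{1/3}\rfloor$. If $S\ge1$, also put

$$\eta:=\frac1{2S},\qquad B:=\lfloor9000\kappa^2S^2\rfloor,\qquad r_i:=\big((1-\eta)2^B\big)^i\,\frac\rho2\quad(0\le i\le S).$$

We define procedures $P_i$, which return a point, and $G_{i,j}$, which return a point and a level.

- $P_0(x,h):=T(x)$, and $P_{i+1}(x,h)$ is the point returned by $G_{i,B}(x,h)$.
- $G_{i,0}(x,h):=(P_i(x,h),\,h-r_i)$.
- For $1\le j\le B$, $G_{i,j}(x,h)$ computes $(x',h'):=G_{i,j-1}(x,h)$, $\hat x:=2x'-x$ and $\hat h:=h'-(1-\eta)2^{j-1}r_i$. It returns $(\hat x,\hat h)$ if $\varphi(\hat x)\le\hat h$, and $G_{i,j-1}(x',h')$ otherwise.

**Algorithm 2** Set $h:=R_0$. While $S\ge1$ and $h\ge4r_S$, set $x_{k+1}:=P_S(x_k,h)$ and decrease $h$ by $r_S$. From then on, set $x_{k+1}:=T(x_k)$.

Here each application of $T$ and each test of a point $\hat x$ counts as one iteration. If either algorithm reaches an exact solution $x_k$, the sequence stays there.

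## 3 Convergence theory

We use the following assumptions.

**(H1)** $F$ is continuously differentiable on $\mathbf R^n$, and $L(x_0)$ is bounded.

**(H2)** $\|J(x)\|\le M_1$ for all $x\in L(x_0)$.

**(H3)** $\|J(x)^TF(x)\|\ge M_0\|F(x)\|$ for all $x\in L(x_0)$.

**(H3⁺)** $J(x)$ is nonsingular and $\|J(x)^{-1}\|\le1/M_0$ for all $x\in L(x_0)$.

*Remark 1* Amini et al. (2016) describe their third assumption as uniform nonsingularity, which is (H3⁺), but display the weaker inequality (H3). We treat both readings. Neither requires the solution to be unique.

Throughout, $\beta:=1/(60\kappa^2)$ and $\alpha:=1-\beta$. Since $\beta\le1/60$,

$$2^{-\alpha}\le0.506,\qquad4^{-\alpha}\le0.256,\qquad4^\beta\le1.024.$$

**Lemma 1** *Suppose that (H1) and (H2) hold and that $\|y\|+e\le R_0$. If $\|F(u)-y\|\le e\le\|F(u')-y\|$, then*

$$M_1\|u-u'\|\ge e-\|F(u)-y\|.$$

*Proof* Let $u''$ be the first point of the segment from $u$ to $u'$ at which $\|F(u'')-y\|=e$. The segment $[u,u'']$ lies in $L(x_0)$. Hence $e-\|F(u)-y\|\le\|F(u'')-F(u)\|\le M_1\|u''-u\|$. □

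For a call $\mathrm{Reduce}(x,y)$, we call $R=\|F(x)-y\|$ its *residual* and $s:=R_0-\|y\|-R$ its *margin*. The call is *admissible* if $s\ge0$, in which case $x\in L(x_0)$. It is *terminal* if it returns in Step 1.

Let $x^+$ be the output of the call, and put $\ell:=\|F(x^+)-y\|$. Let $N$ be the number of terminal calls in its recursion tree, so that the tree has $2N-1$ calls. Subscripts 1 and 2 refer to the two subcalls. In particular, $N=N_1+N_2$ and $\ell=\ell_2$ for a nonterminal call.

**Lemma 2** *Suppose that (H1), (H2) and (H3⁺) hold. An admissible call terminates with $\ell\le R/4$, and it is terminal if $R\le\rho$. If it is not terminal, then*

$$R_1=R/2,\qquad s_1\ge s,\qquad R_2\le5R/8,\qquad s_2\ge s+3R/8.$$

*If moreover $\hat x$ is rejected, then $|R_2-R/2|\le\ell_1\le R/8$.*

*Proof* If $R\le\rho$, then $\|d\|\le R/M_0\le\delta$, and (4) shows that Step 1 succeeds. For larger $R$, use induction on the least integer $j$ with $R\le(8/5)^j\rho$.

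Consider a nonterminal call. We have $R_1=R/2$ and $\|\bar y\|\le\|y\|+R/2$, so $s_1\ge s$. By induction, $\ell_1\le R/8$. If $\hat x$ is accepted, then $R_2\le R/4$. If it is rejected, then $|R_2-R/2|\le\ell_1$ by the triangle inequality. In both cases $R_2\le5R/8$ and $s_2=s+R-R_2\ge s+3R/8$. By induction again, $\ell\le R_2/4\le R/4$. □

The next lemma is the main estimate.

**Lemma 3** *Suppose that (H1), (H2) and (H3⁺) hold. If a call has $s>\kappa R$ and $R\ge\rho/4$, then $N\le15(R/\rho)^\alpha$.*

*Proof* Multiplying $F$ and $x$ by constants, we may assume that $\rho=M_0=1$ and $M_1=\kappa$. By Lemma 2, all subcalls inherit the inequality $s>\kappa R$.

The map $F$ is a proper local diffeomorphism from $U:=\{u\mid\varphi(u)<R_0\}$ to the open ball of radius $R_0$ about the origin. It is therefore a covering map. The ball is simply connected, so $F$ maps each component of $U$ diffeomorphically onto it. Let $V$ be the component containing $x$, and let $\Phi$ be the inverse of $F|_V$. Since the ball is convex, $\Phi$ is 1-Lipschitz.

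We first check that the recursion stays in $V$. By Lemma 1 with $y=0$ and $e=R_0$, if $u\in V$, $\varphi(u)\le R_0-s$ and $\kappa\|u'-u\|<s$, then $[u,u']\subset U$, so $u'\in V$. This applies to $u=x$ and $u'=x+d$, because $\|d\|\le R$. Once $x'\in V$ is known by induction, it also applies to $u=x'$ and $u'=\hat x$, because

$$\|\hat x-x'\|=\|x'-x\|\le\|F(x')-F(x)\|\le5R/8.$$

Hence all subcalls start and end in $V$.

For $t>0$ and $0\le D\le t$, define

$$\omega(t,D):=5t^\alpha-t^{\alpha-2}D^2,\qquad W(x,y):=\omega\big(\|F(x)-y\|,\|x-\Phi(y)\|\big).$$

On this convex cone,

$$4t^\alpha\le\omega\le5t^\alpha,\qquad|\partial_t\omega|\le6t^{\alpha-1},\qquad|\partial_D\omega|\le2t^{\alpha-1}. \tag{6}$$

We prove, by induction on the height of the recursion tree, that

$$N/3+9\ell^\alpha\le W(x,y)\qquad\text{whenever }R\ge1/4. \tag{7}$$

By (6), this implies the lemma. For a terminal call, (7) follows from

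$$1/3+9(R/4)^\alpha\le4R^\alpha\qquad(R\ge1/4). \tag{8}$$

A nonterminal call has $R>1$, and there are two cases.

*Case 1* The point $\hat x$ is accepted. By induction, $N_1/3\le5(R/2)^\alpha$. We also have $N_2/3+9\ell^\alpha\le5(R/4)^\alpha$. This follows from the induction hypothesis if $R_2\ge1/4$. Otherwise the second subcall is terminal, and it follows from (8) at the value $1/4$. Therefore

$$N/3+9\ell^\alpha\le5(2^{-\alpha}+4^{-\alpha})R^\alpha\le4R^\alpha\le W(x,y).$$

*Case 2* The point $\hat x$ is rejected. Put

$$p:=\Phi(\bar y),\qquad z:=\Phi(y),\qquad v_1:=p-x,\qquad v_2:=z-p.$$

Then $\|v_1\|,\|v_2\|\le R/2$ and $\|x'-p\|\le\ell_1$. Lemma 1 with $e=R/4$ gives $\|\hat x-z\|\ge R/(4\kappa)$. Since $\hat x-z=v_1-v_2+2(x'-p)$, we obtain $\|v_1-v_2\|\ge R/(4\kappa)-2\ell_1$, and hence

$$\|v_1-v_2\|^2\ge\frac{R^2}{16\kappa^2}-R\ell_1.$$

Let $c:=\|x-z\|^2/R^2\in[0,1]$, so that $W(x,y)=(5-c)R^\alpha$. The parallelogram law yields

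$$\begin{aligned}
\omega(R/2,\|v_1\|)+\omega(R/2,\|v_2\|)&=2^\beta R^\alpha\Big(5-c-\frac{\|v_1-v_2\|^2}{R^2}\Big)\\
&\le2^\beta\Big(1-\frac1{80\kappa^2}\Big)W(x,y)+(R/2)^{\alpha-1}\ell_1\\
&\le W(x,y)+\ell_1^\alpha.
\end{aligned}\tag{9}$$

The last line uses $(\ln2)/60<1/80$ and $\ell_1\le R/2$.

The first term on the left of (9) is $W(x,\bar y)$. The arguments of $\omega$ in $W(x',y)$ differ from $(R/2,\|v_2\|)$ by at most $\ell_1$ in each coordinate. On the segment joining these two pairs, $t\ge3R/8\ge\ell_1$. Thus (6) gives

$$W(x',y)\le\omega(R/2,\|v_2\|)+8\ell_1^\alpha.$$

Both subcalls have residual at least $3R/8>1/4$, so the induction hypothesis applies to them. With (9), it gives

$$N/3+9\ell^\alpha\le W(x,\bar y)-9\ell_1^\alpha+W(x',y)\le W(x,y).\qquad\square$$

Calls with a small margin may move between components of $U$. They change the bound only by a constant factor.

**Lemma 4** *Suppose that (H1), (H2) and (H3⁺) hold. Every admissible call with $R\ge\rho/2$ has $N\le29(R/\rho)^\alpha$.*

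*Proof* Normalize again so that $\rho=1$. Fix $\sigma\ge1$, and consider admissible calls for which $\sigma=1$ or $s>\kappa\sigma$. Subcalls inherit this property. We claim that

$$N\le21\sigma^{-\beta}\cdot\begin{cases}R-\ell&\text{if }R\ge\sigma/4,\\ \sigma/4&\text{if }R<\sigma/4.\end{cases}\tag{10}$$

If $R\le\sigma$, then $N\le15\max\{R,\sigma/4\}^\alpha$. Indeed, $N=1$ when $R\le1$, and Lemma 3 applies otherwise. Since $R-\ell\ge3R/4$ and $15\cdot4^\beta\cdot\frac43\le21$, this gives (10).

For $R>\sigma$, use induction on the height of the tree. A terminal call satisfies (10), because $R-\ell\ge3\sigma/4$. If $\hat x$ is accepted, then

$$N\le21\sigma^{-\beta}(R/2+R/4)\le21\sigma^{-\beta}(R-\ell).$$

If $\hat x$ is rejected, both subcalls have residual greater than $\sigma/4$, and Lemma 2 gives

$$N\le21\sigma^{-\beta}(R/2-\ell_1+R_2-\ell)\le21\sigma^{-\beta}(R-\ell).$$

This proves (10).

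Now take any nonterminal admissible call. Its second subcall has margin at least $3R/8$, so (10) applies to that subcall with $\sigma:=\max\{1,R/(3\kappa)\}$. Since $(3\kappa)^\beta\le3^{1/60}$,

$$N_2\le21\cdot\tfrac58(3\kappa)^\beta R^\alpha\le14R^\alpha.$$

The lemma holds for terminal calls. Induction along first subcalls then gives $N\le29(R/2)^\alpha+14R^\alpha\le29R^\alpha$. □

We turn to Algorithm 2. The next proof uses the variational argument of Ekeland (1974).

**Lemma 5** *Suppose that (H1) and (H3) hold. Let $x\in L(x_0)$, let $\Delta$ be given by (5), and put*

$$E:=\max_{\|d\|\le\Delta}\|F(x+d)-F(x)-J(x)d\|.$$

*Then*

$$\varphi(T(x))\le\varphi(x)-M_0\Delta+2E\le\varphi(x)-\tfrac12\min\{\rho,\varphi(x)\}. \tag{11}$$

*Proof* Fix $0<\mu<M_0$, and let $u$ minimize $\varphi$ on the compact set

$$\{u\mid\|u-x\|\le\Delta,\ \varphi(u)+\mu\|u-x\|\le\varphi(x)\}\subset L(x_0).$$

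Suppose that $\varphi(u)>0$ and $\|u-x\|<\Delta$. By (H3), $\|\nabla\varphi(u)\|\ge M_0>\mu$. A short step along $-\nabla\varphi(u)$ then stays in the set and lowers $\varphi$, which is impossible. Hence $\varphi(u)=0$ or $\|u-x\|=\Delta$, and in both cases $\varphi(u)\le\varphi(x)-\mu\Delta$.

Since $u-x$ is feasible in (2), we have $\varphi(T(x))\le\varphi(u)+2E$. Letting $\mu\uparrow M_0$ proves the first inequality. The second follows from $E\le M_0\Delta/4$. □

Lemma 5 alone gives the familiar linear bound of $2K$ steps. The pattern moves improve on it as follows.

**Lemma 6** *Suppose that (H1)–(H3) hold, $S\ge1$ and $0\le i\le S$. If $\varphi(x)\le h$ and $4r_i\le h\le R_0$, then $x^+:=P_i(x,h)$ satisfies*

$$\varphi(x^+)\le h-r_i,\qquad M_1\|x^+-x\|\le V_ir_i,\qquad\text{where }V_i:=2\kappa(1-\eta)^{-i}.$$

*Its computation takes at most $C_i:=4\cdot2^{(B-1)i}$ iterations.*

*Proof* Note that $(1-\eta)^S\ge1/2$, so $V_i\le4\kappa$. For $i=0$, (11) gives

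$$\varphi(x^+)\le\max\{\varphi(x)-\rho/2,\ \rho/2\}\le h-r_0,$$

and $M_1\|x^+-x\|\le M_1\delta=2\kappa r_0$.

Assume the statement for some $i<S$. Write $r:=r_i$ and $\lambda:=\eta^2/(128\kappa^2)$. Consider a call $(x^+,h^+)=G_{i,j}(x,h)$ with $\varphi(x)\le h$ and $(2^j+3)r\le h\le R_0$. Let $2^jw$ be the number of times it calls $P_i$, and put

$$u:=\Big(\frac{M_1\|x^+-x\|}{4\kappa\,2^jr}\Big)^2.$$

We show by induction on $j$ that

$$\varphi(x^+)\le h^+=h-(1-\eta+\eta w)2^jr,\qquad M_1\|x^+-x\|\le V_i2^jr, \tag{12}$$

$$u+\lambda(j+2)w^2\le1+2\lambda. \tag{13}$$

For $j=0$, these follow from the statement for $P_i$, since $w=1$ and $u\le1$. For $j\ge1$, each subcall meets the requirements above, because $h'\ge h-2^{j-1}r\ge(2^{j-1}+3)r$.

*Case 1* The point $\hat x$ is accepted. Then $x^+-x=2(x'-x)$, $w=w_1/2$ and $u=u_1$. Relations (12) and (13) follow directly from those for the first subcall.

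*Case 2* The point $\hat x$ is rejected. Then $w=(w_1+w_2)/2$, and (12) follows by adding the relations for the two subcalls. Moreover,

$$\varphi(\hat x)>\hat h,\qquad\varphi(x^+)\le\hat h-\eta w_22^{j-1}r.$$

Lemma 1 with $y=0$ and $e=\hat h$ gives $M_1\|\hat x-x^+\|\ge\eta w_22^{j-1}r$. Since $\hat x-x^+=(x'-x)-(x^+-x')$, the parallelogram law yields

$$u\le\tfrac12(u_1+u_2)-2\lambda w_2^2. \tag{14}$$

We also have

$$w^2=\tfrac12(w_1^2+w_2^2)-\tfrac14(w_1-w_2)^2,\qquad w^2\le2w_2^2+\tfrac12(w_1-w_2)^2.$$

Multiply the identity by $j+1\ge2$ and add the inequality. This gives

$$(j+2)w^2\le\tfrac12(j+1)(w_1^2+w_2^2)+2w_2^2.$$

Together with (14) and the induction hypothesis, this proves (13).

Now let $h\ge4r_{i+1}$. Then $h\ge2^{B+1}r\ge(2^B+3)r$, so we may take $j=B$. Relation (12) gives the two inequalities claimed for $P_{i+1}$.

Since $\lambda=1/(512\kappa^2S^2)$, we have $B\ge17/\lambda$, and (13) gives $w\le1/4$. Fewer than $2^B$ points $\hat x$ are tested outside the calls of $P_i$. As $C_i\ge4$, the number of iterations is at most $2^B(C_i/4+1)\le2^{B-1}C_i=C_{i+1}$. □

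We can now state the global results.

**Theorem 1** *Suppose that (H1), (H2) and (H3⁺) hold. Algorithm 1 produces an iterate with $\|F(x_k)\|\le\rho$ within*

$$80\,K^{1-1/(60\kappa^2)}$$

*iterations. Every later iteration is a single Newton step, and $\{x_k\}$ converges to a solution of (1).*

*Proof* By Lemma 2, all calls $\mathrm{Reduce}(x_k,0)$ are admissible and $\varphi(x_k)\le4^{-k}R_0$. By Lemma 4, the calls with $\varphi(x_k)>\rho$ take at most

$$58\sum_{k\ge0}(4^{-k}K)^\alpha\le\frac{58K^\alpha}{1-0.256}\le80K^\alpha$$

iterations in total. The remaining calls are terminal and satisfy

$$\|x_{k+1}-x_k\|\le\varphi(x_k)/M_0,\qquad\varphi(x_{k+1})\le\varphi(x_k)/2. \tag{15}$$

Hence $\{x_k\}$ is a Cauchy sequence, and its limit solves (1). □

*Remark 2* Algorithm 1 is invariant under nonsingular linear changes of the unknown. Thus Theorem 1 also holds with the constants of $x\mapsto F(Ax)$, for any nonsingular matrix $A$. The algorithm does not need to know $A$.

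**Theorem 2** *Suppose that (H1)–(H3) hold. Algorithm 2, given $M_0$, $M_1$ and $\delta$, produces an iterate with $\|F(x_k)\|\le\rho$ within*

$$40\,K\,2^{-\frac1{27}(\kappa^{-2}\log_2K)^{1/3}}$$

*iterations, by which time its initial loop has ended. The sequence $\{x_k\}$ converges to a solution of (1).*

*Proof* It suffices to prove the bound $20K2^{-S}$. If $S=0$, this follows from (11).

Let $S\ge1$. The initial loop calls $P_S$ at most $R_0/r_S$ times. By Lemma 6, it takes at most

$$\frac{R_0C_S}{r_S}\le\frac{K\rho\cdot4\cdot2^{(B-1)S}}{2^{BS}\rho/4}=16K2^{-S}$$

iterations.

Since $BS\le9000\kappa^2S^3\le\frac12\log_2K$, the loop ends with $\varphi<4r_S\le2\rho\sqrt K$. By (11), at most $4\sqrt K\le4K2^{-S}$ further steps give $\varphi\le\rho$. From then on, (5) and (11) imply (15), and convergence follows as before. □

For fixed $\kappa$, the bound of Theorem 2 is $o(K/\log^pK)$ for every $p$.

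The local rate requires the usual condition at the limit $x_*$.

**(H4)** There is $c_0>0$ such that $\|F(u')-F(u)-J(u)(u'-u)\|\le c_0\|u'-u\|^2$ for all $u,u'$ near $x_*$.

**Theorem 3** *In the setting of Theorem 1 or Theorem 2, suppose that (H4) holds. Then, for all large $k$,*

$$\|x_{k+1}-x_*\|\le\frac{4c_0\kappa^2}{M_0}\|x_k-x_*\|^2.$$

*If $J$ is $\Lambda$-Lipschitz, $\delta=M_0/(2\Lambda)$ and $0<\epsilon<\rho$, then reaching $\|F(x_k)\|\le\epsilon$ adds at most $\lceil\log_2\log_2(2\rho/\epsilon)\rceil$ iterations to the bound of the respective theorem.*

*Proof* For large $k$, the step is either a Newton step or $T(x_k)$ with $\Delta=\varphi(x_k)/M_0\to0$. By (H4), together with (11) in the second case,

$$\varphi(x_{k+1})\le2c_0\varphi(x_k)^2/M_0^2. \tag{16}$$

Summing (15) gives $\|x_{k+1}-x_*\|\le2\varphi(x_{k+1})/M_0$. Lemma 1 gives $\varphi(x_k)\le M_1\|x_k-x_*\|$. These three inequalities prove the first assertion.

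In the Lipschitz case, (16) holds with $c_0=\Lambda/2$ at every step after those counted in Theorem 1 or 2. At these steps, the numbers $t_k:=\varphi(x_k)/(2\rho)\le1/2$ satisfy $t_{k+1}\le t_k^2$. This proves the second assertion. □

## 4 Condition numbers close to one

No numerical experiments are reported here. Instead, we show that the exponent can be made small when $\kappa$ is close to one.

**Proposition 1** *Suppose that $F$ is continuously differentiable and that the bounds in (H2) and (H3⁺) hold on all of $\mathbf R^n$. Let $\theta>0$ satisfy*

$$q:=\sqrt{\kappa^2-1}+\kappa\theta\le1/4.$$

*Replace $1/4$ by $\theta$ in Step 1 of Algorithm 1 and in (4), and define $\rho$ and $K$ accordingly. Then the global phase takes $O(K^\gamma)$ iterations, where $2^{-\gamma}+q^\gamma=1$ and the implied constant depends only on $q$.*

*Proof* By Hadamard's theorem, a continuously differentiable map on $\mathbf R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism (Ortega and Rheinboldt 1970). Thus $F$ is $M_1$-Lipschitz and its inverse $\Phi$ is $1/M_0$-Lipschitz. Lemma 2 now holds with $\ell\le\theta R$.

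For a nonterminal call, define $p,z,v_1,v_2$ as in Case 2 of Lemma 3. Then $\|v_1\|,\|v_2\|\le R/(2M_0)$ and $\|v_1+v_2\|\ge R/M_1$. The parallelogram law gives $M_1\|v_1-v_2\|\le R\sqrt{\kappa^2-1}$. Hence

$$\|F(\hat x)-y\|\le M_1\big(\|v_1-v_2\|+2\|x'-p\|\big)\le qR.$$

So every pattern move is accepted, and $R_2\le qR$. Induction and the definition of $\gamma$ give $N\le\max\{1,R/(q\rho)\}^\gamma$. Summing over $k$ as in Theorem 1 completes the proof. □

For $\kappa\le1.01$ and $\theta=0.01$, the exponent is below $0.6$. It tends to zero as $\kappa\to1$ and $\theta\to0$. For a Lipschitz Jacobian, the change in (4) multiplies $K$ by at most $1/(4\theta)$.

A small condition number does not imply monotonicity. Identify $\mathbf R^2$ with the complex plane, and consider the spiral map

$$F(x)=e^{\mathrm i\tau\log(1+|x|^2)}x-y_0,\qquad\tau>0.$$

Its Jacobian is a rotation times a shear of size at most $2\tau$, so one may take $\kappa=(1+2\tau)^2$. The mean of $J$ over the circle $|x|=r$ is multiplication by

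$$e^{\mathrm i\tau\log(1+r^2)}\Big(1+\frac{\mathrm i\tau r^2}{1+r^2}\Big).$$

This number equals $1$ at $r=0$ and is negative for some $r>0$. Hence zero is a convex combination of Jacobians, and no constant matrix $A$ makes $AF$ strongly monotone.

## 5 Concluding remarks

Under the hypotheses of Amini et al. (2016), recursive pattern moves give a dimension-free bound on the global phase that is sublinear in $K$ for every fixed $\kappa$. The saving is a power of $K$ when the Jacobian is uniformly nonsingular, and the local quadratic rate is preserved.

These are worst-case results in exact arithmetic. The guaranteed saving is small unless $\kappa$ is close to one or $\log K$ is large compared with $\kappa^2$, and Algorithm 2 is of theoretical interest only. We have not proved lower bounds. We do not know whether the order $\kappa^{-2}$ of the gain in the exponent is best possible, or whether a power saving is available under (H3) alone.
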